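# On the Cost of Rejection in Random Walk Sampling of Uncorrelated Graphs

Claude

*Autonomous unpublished manuscript*

***Abstract*—The rejection-controlled Metropolis-Hastings (RCMH) algorithm of Li et al. interpolates between the re-weighted random walk (RW, α = 0) and the Metropolis-Hastings walk (MH, α = 1). We ask which α is best on a graph without degree correlations. We consider configuration models with i.i.d. degrees of finite mean, and bounded node attributes that may depend on a node's own degree but not on the wiring. Every proposal counts as one step. When all degrees are at least three, the answer is α = 0 for every such attribute: in the large-network limit, the asymptotic variance of RCMH exceeds that of RW by at least an explicit rejection penalty. For every supercritical degree law, leaves included, we prove in the same limit that any variance saving predicted by the importance sampling rule of thumb is a lower bound on the variance that is *lost*. We also show that the loss can be infinite, and that the ordering can fail for attributes that depend on a node's neighbors.**

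## I. Introduction

A crawler that estimates a node average must correct the bias of the random walk toward high degrees. RW does so by re-weighting the samples, and MH does so by rejecting moves. RW has repeatedly been observed to be more accurate [2], [3]. Li et al. [1] proposed to mix the two corrections. Their RCMH algorithm accepts a move from $u$ to $v$ with probability $\min\{1,(d_u/d_v)^\alpha\}$ and removes the remaining bias by re-weighting. They proved that this reduces the χ-distance between the uniform and stationary distributions, which by Liu's rule of thumb [4] should reduce the variance. From experiments on four real networks, they recommend $\alpha\in[0,0.3]$.

The argument for a positive α uses only the degree distribution. If that argument explains the gain, then some gain should survive when the edges are rewired at random and the degrees are kept. We test this prediction.

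**Our contributions.** We work on the configuration model with i.i.d. degrees of finite mean. Each node carries a bounded attribute, drawn together with its degree and independently of the wiring.

1. If all degrees are at least three, RW has the smallest limiting asymptotic variance in the RCMH family, for every attribute (Theorem 4.3). The inequality is strict unless the attribute or the degree is constant. In particular, RW beats MH for every entry of the degree distribution. The result covers more general degree-monotone acceptance rules, and it needs no second moment of the degrees.
2. For every supercritical degree law, the rule of thumb has the wrong sign whenever it predicts a gain (Theorem 4.1). Here the network size tends to infinity before the sample size. For an attribute independent of the degree, RCMH loses at least the attribute's variance times the *reduction* in χ-distance (Corollary 4.2).
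3. On power-law graphs the loss can be infinite beyond an explicit value of α (Proposition 6.1). For attributes that depend on the neighbors, RCMH can beat RW (Proposition 6.2). Thus the first two results cannot follow from an ordering valid for all functions.

The proofs view the variance as the energy of an electrical flow. On a random tree, the squared current through an edge involves a positive definite kernel in the resistances at its two ends. This prevents the energy from concentrating on edges between low-degree nodes, which are the edges that rejection favors.

**Organization.** Section II defines the model, and Section III studies the flow of RW. Section IV proves the main results. Section V treats the generalized maximum-degree (GMD) algorithm of [1]. Section VI examines the scope of the comparison, and Section VII concludes.

**Further related work.** The closest results are those of Deligiannidis and Lee [5] and of Franks and Vihola [6]. The first shows that importance sampling is at least as accurate as MH when the proposals are independent. The second treats Markovian proposals. In the notation of Section II, it gives
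$$\sigma^2_{\rm rw}+v_{\rm rw}\le(\max w)\,(\sigma_w^2+v_w).$$
For MH, the factor $\max w$ is the average degree divided by the minimum degree. On sparse uncorrelated graphs we replace this factor by one, and at minimum degree three we also remove the terms $v_{\rm rw}$ and $v_w$.

Ribeiro and Towsley [7] bound the error of RW and approximate that of MH. Lee et al. [8] improve both walks by avoiding backtracking, which is a separate comparison. We use the standard variational formula for the variance [9] and the standard resistance recursion on trees [10].

## II. Background and Motivation

**The samplers.** Call a function $w:\mathbb N\to(0,\infty)$ *admissible* if it is nonincreasing and $\inf_k kw(k)>0$. Write $w_u=w(d_u)$. The $w$-walk at $u$ proposes a uniform neighbor $v$ and accepts it with probability $\min\{1,w_v/w_u\}$. Its transition operator $P_w$ is reversible with respect to $\pi_w(u)\propto d_uw_u$. It estimates the node average $\bar f$ of an attribute $f$ by
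$$\frac{\sum_{t\le T} f_{X_t}/(d_{X_t}w_{X_t})}{\sum_{t\le T}1/(d_{X_t}w_{X_t})}.$$
RCMH is the case $w(k)\propto k^{-\alpha}$ with $\alpha\in[0,1]$. We use the subscript $\alpha$ for this case, and the subscript rw for constant $w$, whose transition operator is $P$.

**The variance.** Let $G$ be a finite connected graph with average degree $\bar d$. Let $\mathbb E_G$ denote the average over directed edges $(x,y)$. Normalize $w$ so that $\mathbb E_Gw_x=1$, and put
$$g_u=\bar d\,(f_u-\bar f)/d_u,\qquad \zeta=g/w.$$
To first order, the error of the estimator is $T^{-1}\sum_{t\le T}\zeta(X_t)$. For the stationary walk, define
$$\sigma^2_{w,T}(G)=\frac1T\operatorname{Var}\sum_{t=1}^T\zeta(X_t),\qquad \sigma_w^2(G)=\lim_{T\to\infty}\sigma^2_{w,T}(G).$$
The second quantity is the usual asymptotic variance of the estimator. Independent samples from $\pi_w$ would give the variance $\mathbb E_G[g^2/w]$ instead. This is the quantity that the rule of thumb seeks to reduce.

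**Uncorrelated graphs.** Let $D\ge1$ be an integer-valued random variable with finite mean and minimum value $\delta$. Assume supercriticality, that is, $0<E[D(D-2)]\le\infty$. Let $F$ be a bounded random variable, which may depend on $D$.

Give $n$ nodes i.i.d. *labels* $(d_u,f_u)$ with the law of $(D,F)$. Pair the half-edges uniformly, after adding one if their number is odd. Let $G_n$ be the largest component. Loops and multiple edges are kept, and proposals follow a uniform half-edge.

A *half-tree* $T_x$ consists of a root $x$, whose label has the law of $(D,F)$ biased by $D$, and $d_x-1$ independent half-trees attached to $x$. Let $\mathbb P_0$ be the law of two independent half-trees $T_x,T_y$ joined by the edge $xy$. Let $\mathbb P$ be $\mathbb P_0$ conditioned on the resulting tree being infinite. If $\delta\ge2$, then $\mathbb P=\mathbb P_0$. We use two known facts.

- **(F1)** The $\mathbb E_{G_n}$-average of any bounded function of a fixed-radius labelled neighborhood of $(x,y)$ converges in probability to its expectation $\mathbb E$ under $\mathbb P$. This is local convergence of the giant component [11], [12]. The edge-rooted, labelled form follows from uniform integrability of the degrees and conditional independence of the attributes.
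- **(F2)** For degree sequences with minimum at least three and sum $O(n)$, the configuration model has conductance bounded below by a positive constant with high probability [13]. By Cheeger's inequality, RW then has a uniform spectral gap.

On the tree, set $\bar d=1/\mathbb E[1/d_x]$ and $\bar f=\bar d\,\mathbb E[f_x/d_x]$, and normalize $\mathbb Ew_x=1$. Define $g$ and $\zeta$ as before; both are bounded. A *node function* $\psi$ is a measurable function of the labelled tree rooted at a node. We write $\mathbb E\psi$ for $\mathbb E\psi_x$, and set
$$\nabla\psi=\psi_x-\psi_y,\qquad c=\min\{w_x,w_y\},\qquad v_w=\mathbb E[g^2/w].$$

*Lemma 2.1:* The limit $\sigma_w^2=\lim_{T}\lim_n\sigma^2_{w,T}(G_n)\in[0,\infty]$ exists, with the inner limit in probability. It satisfies
$$K_w:=\sigma_w^2+v_w=\sup_\psi\big\{4\mathbb E[g\psi]-\mathbb E[c(\nabla\psi)^2]\big\},\tag{1}$$
where the supremum is over bounded node functions. If $\delta\ge3$, then $\sigma^2_{\rm rw}(G_n)\to\sigma^2_{\rm rw}<\infty$ in probability. Moreover, for every $a<\sigma_w^2$, we have $\sigma_w^2(G_n)>a$ with high probability.

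*Proof:* The operator $P_w$ is self-adjoint on the node functions in $L^2(w_x\mathbb P)$, with Dirichlet form $\frac12\mathbb E[c(\nabla\psi)^2]$. Let $\mu_n$ and $\mu$ be the spectral measures of $\zeta$ on $G_n$ and on the tree. By (F1), all moments of $\mu_n$ converge to those of $\mu$. Hence $\mu_n\to\mu$ weakly on $[-1,1]$, in probability.

The quantity $\sigma^2_{w,T}(G_n)$ is the $\mu_n$-integral of $\sum_{|t|<T}(1-|t|/T)\lambda^{|t|}$. Let $n\to\infty$ and then $T\to\infty$. Monotone convergence on $[0,1]$ and bounded convergence on $[-1,0)$ give
$$\sigma_w^2=\int\frac{1+\lambda}{1-\lambda}\,d\mu=2\int\frac{d\mu}{1-\lambda}-v_w.$$
By the spectral theorem, $\int(1-\lambda)^{-1}d\mu=\sup_\psi\{2\langle\zeta,\psi\rangle-\langle\psi,(I-P_w)\psi\rangle\}$. This proves (1).

Finally, $\sigma_w^2(G_n)=\int\frac{1+\lambda}{1-\lambda}d\mu_n$. The integrand is an increasing limit of bounded continuous functions, which gives the last claim. For RW with $\delta\ge3$, (F2) keeps the supports of $\mu_n$ and $\mu$ away from $1$, so the integrals converge. ■

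Our questions can now be stated. Can any $\alpha>0$ make $\sigma_\alpha^2$ smaller than $\sigma^2_{\rm rw}$? And what does a decrease in $v_w$ say about $\sigma_w^2$?

## III. The Flow of RW

In this section, we construct the flow and prove the inequalities that control its energy. We assume throughout that $K:=K_{\rm rw}$ is finite.

### A. Construction of the flow

For $\varepsilon>0$, define the bounded node function $\phi^\varepsilon=\sum_{t\ge0}(1+\varepsilon)^{-t-1}P^tg$, and let $\theta^\varepsilon=\nabla\phi^\varepsilon$.

*Lemma 3.1:* As $\varepsilon\downarrow0$, $\theta^\varepsilon$ converges in $L^2$ to an antisymmetric function $\theta$. It satisfies $\mathbb E\theta^2=K$ and, almost surely at every node $u$,
$$\sum_{v\sim u}\theta(u,v)=d_ug_u.\tag{2}$$
For every bounded node function $\psi$,
$$K_w\ge 2K+4\mathbb E[g\psi]-\mathbb E[c(\theta+\nabla\psi)^2].\tag{3}$$

*Proof:* Let $\mu$ be the spectral measure of $g$ for $P$, so that $K=2\int(1-\lambda)^{-1}d\mu$. Then
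$$\|\theta^\varepsilon-\theta^{\varepsilon'}\|_2^2=2\int(1-\lambda)\Big(\frac1{1+\varepsilon-\lambda}-\frac1{1+\varepsilon'-\lambda}\Big)^2d\mu,$$
which tends to zero by dominated convergence. Likewise $\mathbb E(\theta^\varepsilon)^2\to K$, $2\mathbb E[g\phi^\varepsilon]\to K$, and $\varepsilon\phi^\varepsilon\to0$ in $L^2$.

Since $(I-P)\phi^\varepsilon=g-\varepsilon\phi^\varepsilon$, (2) holds at $x$. It holds at every node because $\mathbb P$ is invariant under a step of RW. Inserting $\phi^\varepsilon+\psi$ in (1) and letting $\varepsilon\downarrow0$ gives (3). ■

*Lemma 3.2:* There are bounded functions $h^\varepsilon$ and $R^\varepsilon>0$ of a half-tree such that
$$\theta^\varepsilon=\frac{h_x^\varepsilon-h_y^\varepsilon}{1+R_x^\varepsilon+R_y^\varepsilon},\qquad \frac1{R_x^\varepsilon}=\varepsilon d_x+\sum_{i=1}^{d_x-1}\frac1{1+R_i^\varepsilon},\tag{4}$$
where $i$ ranges over the children of $x$. If $\delta\ge3$, then (4) also holds for $\theta$, with $\varepsilon=0$, $h\in L^2$ and $0<R\le1$.

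*Proof:* Let $\tilde P$ be the walk on $T_x$ in which crossing $xy$ is replaced by staying at $x$. The operator $1+\varepsilon-\tilde P$ is invertible on bounded functions. Let $h_x^\varepsilon$ and $R_x^\varepsilon$ be the values at $x$ of its inverse applied to $g$ and to $\mathbf 1_x/d_x$, respectively.

On $T_x$ we have $(1+\varepsilon-\tilde P)\phi^\varepsilon=g-\theta^\varepsilon\mathbf 1_x/d_x$. Thus $\phi_x^\varepsilon=h_x^\varepsilon-R_x^\varepsilon\theta^\varepsilon$, and similarly $\phi_y^\varepsilon=h_y^\varepsilon+R_y^\varepsilon\theta^\varepsilon$. Subtracting gives the first identity. The second is the series and parallel law for the network in which each node $u$ is grounded by a conductance $\varepsilon d_u$.

Suppose $\delta\ge3$. By (4), the supremum $R^*\le1/\varepsilon$ of $R^\varepsilon$ over all half-trees satisfies $R^*\le(1+R^*)/2$, so $R^*\le1$. As $\varepsilon\downarrow0$, $R^\varepsilon$ increases to a limit $R$ that satisfies the recursion. Hence $h_x^\varepsilon-h_y^\varepsilon=(1+R_x^\varepsilon+R_y^\varepsilon)\theta^\varepsilon$ converges in $L^2$. So does its conditional expectation given $T_x$, which is $h_x^\varepsilon-\mathbb Eh_x^\varepsilon$. We take this last limit as $h_x$. ■

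### B. Inequalities for the flow

*Lemma 3.3:* Let $(R,h,\tilde h)$ and $(R',h',\tilde h')$ be i.i.d., with $R\ge0$ and $h,\tilde h\in L^2$. Put $W=(1+R+R')^{-2}$ and $Q=E[W(h-h')^2]$.

(a) We have $Q\le2E[W(h-\tilde h')^2]$.

(b) Let $\bar W=E[W\mid R]$ and $z=E[W(h-h')\mid R,h]$. Then $Ez=0$, $E[zh]=Q/2$, and $E[z^2/\bar W]\le Q/2$.

*Proof:* We have $W=\int_0^\infty te^{-t}e^{-tR}e^{-tR'}dt$. Hence $E[Wee']\ge0$ for every square-integrable function $e$ of the first triple, where $e'$ is the same function of the second. Part (a) follows from the identity
$$2E[W(h-\tilde h')^2]-Q=E[W(\tilde h-\tilde h')^2]+2E[W(h-\tilde h)(h'-\tilde h')].$$

The two equalities in (b) follow by symmetry. Let $e=z/\bar W$ and $S=E[\bar We^2]$, which is finite by Cauchy–Schwarz. Positivity gives $E[W(e-e')^2]\le2S$. Therefore
$$2S=E[W(h-h')(e-e')]\le\sqrt{2QS},$$
and so $S\le Q/2$. ■

Part (a) suffices for Theorem 4.1. For Theorem 4.3, we also need to know that one extra child lowers the resistance by enough to offset its fluctuations.

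*Lemma 3.4:* Let $C_1,C_2,\dots$ be i.i.d. in $[1/2,1]$. Put $r_j=1/(C_1+\dots+C_j)$, $s_j=\|1+r_j\|_2$, and $\Psi(u)=u+u^{-1}+u^{-2}$. For $2\le j<\ell$,
$$E\,\Psi\big((1+r_j)/s_\ell\big)\le3.$$

*Proof:* Let $X=1+r_j$, $m=Er_j$, and $M=1+m$. Since $\operatorname{Var}C_1\le(1-EC_1)(EC_1-\frac12)\le(EC_1)^2/8$, we have
$$\operatorname{Var}r_j\le E\Big(r_j-\frac1{jEC_1}\Big)^2\le\frac4{j^2}\cdot\frac{\operatorname{Var}C_1}{j(EC_1)^2}\le\frac1{2j^3}.$$
Jensen's inequality, applied to the $j+1$ sums that omit one term, gives $Er_{j+1}\le jm/(j+1)$. Also $m\ge1/j$, so $m/M\ge1/(j+1)$. With $t=0.9/(j+1)^2\le0.1$, it follows that
$$1\le s_\ell\le s_{j+1}\le M-\frac m{j+1}+\frac1{4(j+1)^3}\le M(1-t).$$

The function $s\mapsto E\Psi(X/s)$ is convex, so it suffices to check $s=1$ and $s=M(1-t)$. The case $s=1$ holds because $X\in[1,2]$ and $\Psi\le3$ on that interval.

For the other case, note that $X,M\ge1+1/j$, and put
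$$\beta=\frac{\operatorname{Var}X}{(1+1/j)^2}\le\frac1{4(j+1)^2}.$$
Then
$$E\frac MX=1+E\frac{(X-M)^2}{XM}\le1+\beta,$$
$$E\frac{M^2}{X^2}=1+E\Big[(X-M)^2\Big(\frac2{XM}+\frac1{X^2}\Big)\Big]\le1+3\beta.$$
Thus, at $s=M(1-t)$,
$$E\Psi(X/s)\le\frac1{1-t}+(1-t)+(1-t)^2+4\beta\le3-1.7t+\frac1{(j+1)^2}<3.\qquad■$$

From now on, $\mathbb E_x$ denotes conditional expectation given only the label of $x$. For a set $A$ of degrees, we write $y\in A$ for $d_y\in A$.

*Lemma 3.5:* Let $\delta\ge3$, and let $A$ be a set of degrees of positive probability. Put $Q_A=\mathbb E[\theta^2\mid x,y\in A]$. For almost every label of $x$ whose degree exceeds all degrees in $A$,
$$2\mathbb E_x[\theta^2\mid y\in A]-\big(\mathbb E_x[\theta\mid y\in A]\big)^2\ge Q_A.$$

*Proof:* In this proof, $E$ means $\mathbb E_x[\,\cdot\mid y\in A]$. The two half-trees remain independent under $E$. For $b\ge1$, define
$$N(b)=\big(E(b+R_x)^2\big)^{1/2},\qquad H(b)=\big(E(b+R_y)^{-2}\big)^{-1/2}.$$
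Put $s=N(1)$, $X=1+R_y$, $U=X/s$, and $\Xi=E[(X-s)^2/X]$.

By Lemma 3.2, the variables $1/(1+R_i)$ are i.i.d. in $[1/2,1]$. Lemma 3.4, averaged over $d_y$, therefore gives $E\Psi(U)\le3$. Using $a^{-1/2}\ge(3-a)/2$ with $a=EU^{-2}$, we obtain
$$2(H(1)-s)\ge sE[1-U^{-2}]\ge sE[U-2+U^{-1}]=\Xi.$$
Jensen's inequality gives $H'\ge1\ge N'$. Hence $H(b)-N(b)\ge\Xi/2$ for all $b\ge1$. Since $H(b),N(b)\ge b$, it follows that
$$N(b)^2+b\,\Xi\le H(b)^2.\tag{5}$$

Apply Lemma 3.3(b) to the conditional law of $(R_y,h_y)$. Here $Q=Q_A$ and $\bar W=H(X)^{-2}$, and $z$ is a centered function of $T_y$. Let $Z=-z(1+R_x+R_y)$. Then
$$E[Z\theta]=E[z(h_y-h_x)]=Q_A/2,\qquad EZ=-E[z(X-s)].$$
By Cauchy–Schwarz and (5),
$$EZ^2+(EZ)^2\le E\big[z^2\big(N(X)^2+X\Xi\big)\big]\le E[z^2/\bar W]\le Q_A/2.$$
Finally,
$$2E(\theta-Z)^2-(E\theta)^2+2(EZ)^2\ge(E\theta-2EZ)^2\ge0.$$
Rearranging gives $2E\theta^2-(E\theta)^2\ge4E[Z\theta]-2EZ^2-2(EZ)^2\ge Q_A$. ■

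## IV. The RCMH Algorithm

Both theorems use the level sets $A_s=\{k:w(k)>s\}$, which are initial segments of the degrees. Let $q_s=\mathbb P(x\in A_s)$. Then $\int_0^\infty q_s\,ds=1$ and $c=\int_0^\infty\mathbf 1\{x,y\in A_s\}\,ds$. Therefore
$$\mathbb E[(1-c)\theta^2]=\int_0^\infty\Delta_s\,ds,\qquad \Delta_s=q_s\mathbb E\theta^2-\mathbb E[\theta^2;\,x,y\in A_s].\tag{6}$$

### A. Arbitrary degree distributions

*Theorem 4.1:* In the model of Section II, every admissible $w$ satisfies
$$\sigma_w^2\ge\sigma_{\rm rw}^2+(v_{\rm rw}-v_w).$$

*Proof:* We must show that $K_w\ge K$. If $K=\infty$, this follows from (1), since $c$ is bounded. Otherwise, by (3) with $\psi=0$ and by (6), it suffices to show that $\Delta_s\ge0$.

Fix $A=A_s$ and its complement $B$. We may assume that both have positive probability. Put
$$E_{AA}=\mathbb E[\theta^2;\,x,y\in A],\qquad E_{BA}=\mathbb E[\theta^2;\,x\in B,\,y\in A].$$
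Then $\Delta_s\ge2q_sE_{BA}-(1-q_s)E_{AA}$. Let $\kappa_A=\mathbb P_0(x\in A,\ T_x\text{ infinite})$, and define $\kappa_B$ in the same way. If $\kappa_A=0$, then $E_{AA}=0$ and we are done. Otherwise, it suffices to prove
$$\kappa_BE_{AA}\le2\kappa_AE_{BA},\qquad \kappa_A(1-q_s)\le\kappa_Bq_s.\tag{7}$$

Let $\eta<1$ be the probability that a half-tree is finite. Given $d_x=k$, the half-tree $T_x$ is infinite with $\mathbb P_0$-probability $1-\eta^{k-1}$. The whole tree is infinite with probability $1-\eta^k$. The ratio of these two numbers is nondecreasing in $k$, which proves the second inequality in (7).

For the first inequality, we construct a coupling. Consider a root with $j$ children, conditioned to have an infinite half-tree. Its number $N_j$ of infinite child half-trees is $\mathrm{Bin}(j,1-\eta)$ conditioned to be positive. We can couple these variables so that
$$N_j\le N_{j+1}\le N_j+1.$$
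This is trivial if $\eta=0$. Otherwise, the likelihood ratios of $N_{j+1}$ to $N_j$ and to $N_j+1$ at $i$ are proportional to $1/(j+1-i)$ and $1/i$, respectively. The quantile coupling therefore has both properties.

Consequently, an infinite half-tree with root in $B$ can be obtained from one with root in $A$ by adding children and redrawing the root's attribute. By (4), adding children decreases $R^\varepsilon$.

Let $\hat Q_{AA}$ and $\hat Q_{BA}$ be the means of $\theta^2$ given the indicated degree classes and given that both half-trees are infinite. Apply Lemma 3.3(a), taking $(R,h)$ from the half-tree in $A$ and $\tilde h$ from its coupled partner in $B$. Replacing $R'$ by the partner's smaller resistance only increases the right side. Letting $\varepsilon\downarrow0$ gives $\hat Q_{AA}\le2\hat Q_{BA}$.

If $T_y$ is finite, (2) gives $\theta=-J_y$, where $J_y=\sum_{u\in T_y}d_ug_u$. Let $\Lambda=\mathbb E_0[J_y^2;\,y\in A,\ T_y\text{ finite}]$. Then
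$$(1-\eta^2)E_{AA}=\kappa_A^2\hat Q_{AA}+2\kappa_A\Lambda,$$
$$(1-\eta^2)E_{BA}\ge\kappa_A\kappa_B\hat Q_{BA}+\kappa_B\Lambda.$$
These relations prove the first inequality in (7). ■

Let $\chi_\alpha=\mathbb E[\bar d^{\,2}/(d^2w)]-1$ for $w(k)\propto k^{-\alpha}$. This is the limit of the χ-distance that RCMH was designed to reduce [1, Theorem 3.2].

*Corollary 4.2:* If $F$ is independent of $D$, then $\sigma^2_{\rm rw}<\infty$ and
$$\sigma_\alpha^2\ge\sigma^2_{\rm rw}+\operatorname{Var}(F)\,(\chi_0-\chi_\alpha).$$
If neither $D$ nor $F$ is constant, the last term is positive for every $\alpha\in(0,1]$.

*Proof:* Independence gives $v_\alpha=\operatorname{Var}(F)(1+\chi_\alpha)$, so the inequality follows from Theorem 4.1. Let $d,d'$ be independent copies of the limiting degree of a uniform node of $G_n$. Then $1+\chi_\alpha=E\cosh((1-\alpha)\log(d/d'))$, which is strictly decreasing in α when $D$ is not constant.

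Independence also gives $K=2\bar d^{\,2}\operatorname{Var}(F)\,\mathbb E[\mathcal R/d_x]$, where $\mathcal R=\sum_tP^t(x,x)/d_x$ is the resistance from $x$ to infinity. Send a unit flow into an infinite half-tree, and split it equally among the infinite child half-trees at each node. If $N$ is the number of these at a node, the expected energy in generation $t$ is $(E[1/N])^t$. Supercriticality implies $E[1/N]<1$. Thomson's principle then gives $\mathbb E\mathcal R<\infty$. ■

### B. Minimum degree three

Theorem 4.1 does not settle the comparison for attributes with $v_w>v_{\rm rw}$. We now cover all attributes. Define
$$\gamma_x=\mathbb E_xc,\qquad \rho_x=1-\gamma_x/w_x.$$
Thus $\rho_x$ is the probability of rejection at a node of degree $d_x$.

*Theorem 4.3:* Suppose $\delta\ge3$. Every admissible $w$ satisfies
$$\sigma_w^2\ge\sigma^2_{\rm rw}+\mathbb E[g^2\rho].$$
If neither $F$ nor $w(D)$ is constant, then $\sigma_w^2>\sigma_{\rm rw}^2$. In that case there is an $a>0$ such that $\sigma_w^2(G_n)>\sigma^2_{\rm rw}(G_n)+a$ with high probability.

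*Proof:* By Lemma 2.1, $K<\infty$. By (2), $\mathbb E_x\theta=g_x$. Define
$$\omega=\mathbb E_x[c\theta]-\gamma g,\qquad V=\mathbb E_xc^2-\gamma^2.$$
Since $0\le c\le w_x$, we have $V\le\gamma(w-\gamma)$. When $V=0$, also $\omega=0$, and we read $\omega^2/V$ as zero.

First, we bound (6) from below. Fix a level with $q=q_s>0$, and write $A=A_s$ and $B$ for its complement. By symmetry and independence,
$$\Delta_s=\mathbb E\Big[\mathbf 1_{x\in B}\Big(q\,\mathbb E_x[\theta^2;\,y\in B]+q^2\big(2\mathbb E_x[\theta^2\mid y\in A]-Q_A\big)\Big)\Big].$$
Let $\hat\theta$ equal $\theta$ on $\{y\in B\}$ and $\mathbb E_x[\theta\mid y\in A]$ on $\{y\in A\}$. Lemma 3.5 gives
$$\Delta_s\ge q\,\mathbb E[\mathbf 1_{x\in B}\,\mathbb E_x\hat\theta^2].$$
For $x\in B$, we have $c=w_x$ throughout $\{y\in A\}$. Hence, under $\mathbb E_x$, the variable $\hat\theta$ has mean $g$ and covariance $\omega$ with $c$. It follows that $\mathbb E_x\hat\theta^2\ge g^2+\omega^2/V$.

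The condition $x\in B$ means $s\ge w_x$, and $\int_{w_x}^\infty q_s\,ds=1-\gamma_x$. Integrating over $s$ gives
$$\mathbb E[(1-c)\theta^2]\ge\mathbb E\big[(1-\gamma)(g^2+\omega^2/V)\big].\tag{8}$$

Second, we choose the test function in (3). Let $\psi$ be a bounded function of the label. Since $\mathbb E[c\psi_x\psi_y]=\int(\mathbb E[\psi_x;\,x\in A_s])^2ds\ge0$, we have $\mathbb E[c(\nabla\psi)^2]\le2\mathbb E[\gamma\psi^2]$. Also, $\mathbb E[c\theta\nabla\psi]=2\mathbb E[\psi(\gamma g+\omega)]$. Thus (3) and (8) give $K_w-K\ge\mathbb E\Phi$, where
$$\Phi=(1-\gamma)(g^2+\omega^2/V)+4\psi\big((1-\gamma)g-\omega\big)-2\gamma\psi^2.$$
Take $\psi=tg/2$ with $t=(1-w)_+/w$. This is bounded because $w$ is admissible. We claim that
$$\Phi\ge(1-\gamma)g^2/w.\tag{9}$$

If $w\ge1$, then $\psi=0$, and (9) follows from $\gamma\le1$.

If $w<1$, put $\beta=(w-\gamma)/(1-\gamma)\in[0,1)$. Completing the square in $\omega$ gives
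$$(1-\gamma)\omega^2/V-4\psi\omega\ge-4\psi^2\gamma\beta.$$
Since $1+t=1/w$, we obtain
$$\Phi-\frac{(1-\gamma)g^2}w\ge tg^2\Big(1-\gamma-\gamma t\big(\tfrac12+\beta\big)\Big).$$
Now $\gamma t\le1-w=(1-\beta)(1-\gamma)$, and $(1-\beta)(\frac12+\beta)\le\frac9{16}$. The right side is therefore at least $\frac7{16}t(1-\gamma)g^2$. This proves (9), with strict inequality when $w<1$ and $g\ne0$.

By (1) and (9),
$$\sigma_w^2-\sigma_{\rm rw}^2\ge\mathbb E\Big[g^2\Big(\frac{1-\gamma}w-\frac1w+1\Big)\Big]=\mathbb E[g^2\rho].$$

Suppose that $w(D)$ is not constant. Then every degree has $\rho>0$ or $w<1$, because $\rho=0$ forces $w$ to take its minimum value. If $F$ is not constant either, then $g\ne0$ with positive probability, and so $\sigma_w^2>\sigma^2_{\rm rw}$. The statement about $G_n$ follows from Lemma 2.1. ■

Taking $F=\mathbf 1\{D=k\}$ covers the entries of the degree distribution, which is the estimation task used in the experiments of [1].

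## V. The GMD Algorithm

The GMD algorithm of [1] pays a penalty of the same form, with self-loops in place of rejections. This case is an elementary application of Rao-Blackwellization (compare [14]), and it needs no random graph.

GMD records a trajectory $X_i$ of RW. At each recorded node it draws a geometric variable $\xi_i$ with success probability $p(X_i)$, where $p=d/\max\{d,C\}$ and $C$ is its parameter. It gives the sample the weight $\xi_i/\max\{d_{X_i},C\}$.

*Proposition 5.1:* On every finite connected graph, the asymptotic variance of GMD per recorded node is
$$\sigma^2_{\rm rw}(G)+\mathbb E_G[g^2(1-p)].$$

*Proof:* The weight is the RW weight multiplied by $\xi_ip(X_i)$. Given the trajectory, these multipliers are independent, with mean $1$ and variance $1-p(X_i)$. The linearized error has summands $\xi_ip(X_i)g(X_i)$. The law of total variance gives the result. ■

## VI. Scope of the Comparison

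We first show that the loss can be unbounded. The cause is a node of minimum degree whose neighbors all have large degree.

*Proposition 6.1:* Suppose that $P(D=\delta,\,F\ne\bar f)>0$. Suppose also that $P(D>k)\ge ak^{1-\tau}$ for all $k\ge1$, where $a>0$ and $\tau>2$. Then $\sigma_\alpha^2=\infty$ for every $\alpha\in[0,1]$ with $\alpha\ge\delta(\tau-2)$.

*Proof:* Let $\Gamma_x$ be the average of $c$ over the edges at $x$. In (1), take $\psi=\frac12g\,\mathbf 1\{d=\delta\}\min\{L,1/\Gamma\}$. Use $\mathbb E[c(\nabla\psi)^2]\le4\mathbb E[\Gamma\psi^2]$ and let $L\to\infty$. This gives
$$K_\alpha\ge\mathbb E[g^2/\Gamma;\,d=\delta].$$
If all neighbors of $x$ have degree greater than $k$, then $1/\Gamma_x$ is at least a constant times $k^\alpha$. Given a label of degree δ, this event has probability at least a constant times $k^{-\delta(\tau-2)}$. The conditioning in $\mathbb P$ affects only the constant, because on this event the tree is infinite with $\mathbb P_0$-probability at least $1-\eta$. The expectation therefore diverges, while $v_\alpha$ is finite. ■

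For example, with leaves present, $\tau=2.3$, and a nonconstant attribute independent of the degree, every $\alpha\ge0.3$ has infinite limiting variance. By Corollary 4.2, RW has finite limiting variance in the same setting.

We next show that the restriction on the attribute cannot be dropped.

*Proposition 6.2:* Let $G$ be a finite connected graph of minimum degree δ. Let $\psi_u=1$ if $u$ and all its neighbors have degree δ, and let $\psi_u=0$ otherwise. For the attribute $f_u=\sum_{v\sim u}(\psi_u-\psi_v)$,
$$\sigma_w^2(G)=\sigma_{\rm rw}^2(G)/w(\delta).$$

*Proof:* Here $\bar f=0$ and $g=\bar d(I-P)\psi$. The function $\nabla\psi$ is supported on edges whose ends both have degree δ. Hence $\zeta=g/w(\delta)=\bar d(I-P_w)\psi/w(\delta)$. It follows that
$$\sigma_w^2(G)=\big(2\bar d\,\mathbb E_G[g\psi]-\mathbb E_G[g^2]\big)/w(\delta),$$
and the numerator is $\sigma^2_{\rm rw}(G)$. ■

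The numerator also equals $\bar d^{\,2}\,\mathbb E_G[\psi^2-(P\psi)^2]$. By (F1), it has a positive limit on $G_n$ when $\delta\ge3$ and $D$ is not constant. In that case $w(\delta)>1$ for every $\alpha>0$. Thus RCMH strictly beats RW for this attribute, on the same graphs as in Theorem 4.3. The ratio is the factor in the bound of [6], so that factor cannot be improved for general functions, even on these graphs.

## VII. Conclusion

On configuration models of minimum degree three and finite mean degree, the best RCMH parameter is zero for every bounded attribute assigned independently of the wiring. For arbitrary supercritical degree laws, any saving predicted by independent sampling becomes a loss of at least the same size in the large-network limit. The degree distribution alone therefore does not explain the gains measured in [1]. These results do not exclude gains on networks with degree correlations or communities.

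We have not proved Theorem 4.3 for degree laws that allow degrees one or two, where we have only Theorem 4.1 and its corollary. We have also not treated delayed acceptance, or cost models in which repeated queries are free. Whether $\sigma_\alpha^2$ is increasing on all of $[0,1]$ remains open.
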